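# A One-message Key Agreement With Fewer Samples Than Memoryless Reconciliation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In source-model secret key agreement (SKA), Alice and Bob turn correlated samples into a key that is hidden from Eve. We study how many samples they need when Alice sends a single public message. Suppose that each of Alice's samples is a uniform bit, about which Bob has $\chi^2$-information at least $a$ and Eve at most $a(1-\delta)$. We give a protocol that produces $\ell$ key bits, with error and leakage $2^{-k}$, from $O\big(a^{-1}(\ell\delta^{-2}+k\delta^{-5/2})\ln^5(2/\delta)\big)$ samples.

We also prove a barrier for the standard method, in which the samples are preprocessed one at a time and Bob recovers the result. Let Bob's channel be binary symmetric and Eve's an erasure channel, with $a<1$ fixed, $\delta$ small and $k$ at least logarithmic in $1/\delta$. Then that method needs $\Omega(k\delta^{-3})$ samples, whatever preprocessing, code and extractor it uses. So although it achieves capacity, its sample cost and error exponent are suboptimal by an unbounded factor. On this source, our protocol is optimal up to the logarithmic factor when $\ell\ge k/\sqrt\delta$.

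## I. Introduction

Two parties who observe correlated random variables can agree on a key by public discussion, with no assumption on the adversary's computing power [2], [3]. In the *source model*, Alice, Bob and Eve hold $X^n$, $Y^n$ and $Z^n$. In *one-message* SKA (OM-SKA), the only communication is one message from Alice to Bob. Holenstein and Renner [4] showed that this problem also governs the polarization of statistical distance.

The standard OM-SKA has three steps. Alice passes each sample separately through a channel of her choice. She sends enough information for Bob to recover the resulting string. Both parties then hash that string. This method achieves the one-way secret key capacity of every finite source [3], [4].

Sharifian, Poostindouz and Safavi-Naini [1] analyzed it at finite length, and compared protocols by the number of samples at which the guaranteed key length becomes positive. Capacity does not determine this number. It is therefore natural to ask whether the standard method is also the right way to obtain the *first* key bits.

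The question is sharpest when Bob's advantage is small. Let $X$ be a uniform sign, and suppose that
$$\mathbb E\big[\mathbb E[X|Y]^2\big]\ge a,\qquad \mathbb E\big[\mathbb E[X|Z]^2\big]\le b=a(1-\delta).$$
The basic example is the source $\mathsf S_{a,b}$ of [4]. There, Bob sees $X$ through a binary symmetric channel with correlation $\sqrt a$, and Eve sees $X$ with probability $b$ and an erasure otherwise. For fixed $a<1$, its one-way capacity has order $\delta^2$.

**Our Work.** We show that the standard method is polynomially suboptimal in $1/\delta$. For fixed $a\in(0,1)$ and small $\delta$, the results are as follows.

- Theorem 1 gives an OM-SKA that uses $\ell\delta^{-2}+k\delta^{-5/2}$ samples, up to a factor $O(\ln^5(1/\delta))$. It works for every source satisfying the two inequalities above. The samples must be independent but need not be identically distributed.
- Theorem 2 shows that on $\mathsf S_{a,b}$, for $k\ge30\log_2(10/(a\delta))$, every *memoryless reconciliation* protocol needs $\Omega(k\delta^{-3})$ samples. This class (Definition 3) contains the standard method with any preprocessing, code and extractor.

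The new step is a preprocessing of whole blocks. Alice hides a random vector in each block and tunes it to lie just below the threshold at which it could be estimated. Nobody decodes this vector. Its role is to make the information carried by the block very sensitive to the quality of the observer's channel.

We do not determine the optimal sample cost for short keys, where our lower bound for arbitrary protocols is $\Omega((\ell+k)\delta^{-2})$. Our constants are not optimized. As in [1], Bob decodes by exhaustive search.

**Related Works.** Per-sample preprocessing goes back to Csiszár and Körner [5] and Ahlswede and Csiszár [3]. Holenstein and Renner [4] found the threshold $a=b$ and the capacity for $\mathsf S_{a,b}$. Polar-code protocols appear in [6], [7]. Error exponents and second-order bounds are studied in [8]–[12], among others. These works analyze a given source or channel. We know of no earlier proof that joint preprocessing improves on per-sample preprocessing by an unbounded factor.

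The polarization lemma of Sahai and Vadhan [13] does combine samples, by taking parities, but for fixed $a<1$ its cost is exponential in $1/\delta$. Polarization in terms of $\chi^2$-information (triangular discrimination) is studied in [14]. A recent route past the threshold of [4] goes through entropy difference [15] and is not oblivious in the sense of Corollary 1.

Our analysis borrows several known tools:

- the second moment and cavity methods for the Sherrington–Kirkpatrick and spiked Wigner models [16]–[19], where the logarithmic divergence that we exploit is well known;
- channel universality, as in [20];
- random sinusoidal features [21].

Our contribution is to use them to build a preprocessing channel, with error terms that remain small close to the threshold.

**Organization.** Section II fixes notation, and Section III gives a lower bound for all protocols. Section IV presents the protocol. Section V proves the barrier and compares the bounds, and Section VI concludes. The Appendix analyzes one block.

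## II. Background

### A. Notations and definitions

Information is measured in nats and key length in bits. We write $\mathbf{SD}$ for statistical distance and $h_2$ for binary entropy. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $d(u\|w)$ be the relative entropy between the laws on $\{\pm1\}$ with means $u$ and $w$. Then
$$d(u\|w)=\int_w^u\frac{u-x}{1-x^2}\,dx,\qquad J(u):=d(u\|0)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.\tag{1}$$
In particular, $u^2/2\le J(u)\le u^2/2+u^4$. The $\chi^2$-divergence between the same two laws is $(u-w)^2/(1-w^2)$.

We use the following change of measure. Suppose $n$ signs are independent given some variable, and each conditional law is replaced by one at $\chi^2$-divergence at most $\kappa$ from it. By Cauchy–Schwarz, an event of probability $\epsilon$ then has probability at most
$$\sqrt{\epsilon\,e^{n\kappa}}.\tag{2}$$

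**Lemma 1** (Bernstein's inequality [22, Sec. 2.8]). *Let $\xi_1,\dots,\xi_B$ be independent, with $\mathbb E e^{|\xi_j|/\kappa}\le2$. For $0\le\gamma\le\kappa$,*
$$\Pr\Big(\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|\ge B\gamma\Big)\le2e^{-cB\gamma^2/\kappa^2}.$$

### B. Universal Hash Functions

A random function with $t$ output bits is *2-universal* if any two distinct inputs collide with probability at most $2^{-t}$.

**Lemma 2** (Leftover hash lemma, see [23], [8]). *Suppose that $\Pr(P_{S|E}(S|E)>2^{-\kappa})\le\eta$. Let $f,f'$ be independently chosen 2-universal functions with $t$ and $\ell$ output bits. Put $E'=(E,f,f',f(S))$. Then*
$$\mathbf{SD}\big((f'(S),E');(\mathrm{Unif}_\ell,E')\big)\le2\eta+\tfrac12\sqrt{2^{\ell+t-\kappa}}.$$

### C. SKA in Source Model

All sources have finite alphabets, and different samples are independent.

**Definition 1.** In an *$(\ell,k)$-protocol*, Alice computes a message $F$ and an $\ell$-bit key $K$ from $X^n$ and private coins. Bob computes $K_B$ from $(F,Y^n)$. We require
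$$\Pr(K_B\ne K)\le2^{-k},\qquad \mathbf{SD}\big((K,F,Z^n);(\mathrm{Unif}_\ell,F,Z^n)\big)\le2^{-k}.$$

**Definition 2.** Let $X$ be uniform on $\{\pm1\}$. The *$\chi^2$-information* of $Y$ is $\rho_Y=\mathbb E[\mathbb E[X|Y]^2]$. For $0\le b<a\le1$, an *$(a,b)$-source* is one with $\rho_Y\ge a$ and $\rho_Z\le b$. Throughout, $\delta=1-b/a$.

## III. One-way Secret Key Capacity and Sample Cost

We first collect the standard converse tools [3], [5].

**Lemma 3.** *Let $Y^n$ and $Z^n$ be the outputs of two memoryless channels with a common input $X^n$ of arbitrary law. Let $(K,F)-X^n-(Y^n,Z^n)$ be a Markov chain, and put*
$$\Delta=I(K;Y^n|F)-I(K;Z^n|F).$$

1. *If $I(S;Y)-I(S;Z)\le\kappa$ for all $S-X-(Y,Z)$, then $\Delta\le n\kappa$.*
2. *If $I(X;Y)\le I(X;Z)$ for every input law, then $I(X^n;Y^n|F)\le I(X^n;Z^n|F)$.*
3. *If $K$ has $\ell\ge1$ bits, and its error and leakage in Definition 1 are at most $1/100$, then $\Delta\ge\ell/2$.*

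*Proof.* With $O_i=(F,Y^{i-1},Z_{i+1}^n)$, replacing one coordinate at a time gives
$$\Delta=\sum_i\big[I(K;Y_i|O_i)-I(K;Z_i|O_i)\big].$$
This proves part 1. Taking $K=X^n$ proves part 2.

For part 3, put $\eta=h_2(0.01)+0.01\,\ell\ln2$. Fano's inequality gives $H(K|F,Y^n)\le\eta$. Applied to a maximal coupling of $K$ with an ideal key, it also gives $H(K|F,Z^n)\ge\ell\ln2-\eta$. Finally, $\ell\ln2-2\eta\ge\ell/2$. ∎

**Proposition 1.** *Let $0<a<1$, $0<\delta\le(1-a)/2$ and $k\ge27$. Every $(\ell,k)$-protocol for $\mathsf S_{a,b}$ satisfies*
$$n\ge\frac{(1-a)\max\{\ell,k\}}{3a\delta^2}.$$

*Proof.* Put $\Gamma(u)=J(\sqrt a\,u)-bJ(u)$. With $u=\mathbb E[X|S]$, we have
$$I(S;Y)-I(S;Z)=\mathbb E\Gamma(u)-\Gamma(\mathbb Eu).$$
The sign of $\Gamma''(u)$ is that of $\delta-(1-b)u^2$. So the even function $\Gamma$ increases from $\Gamma(0)=0$ to its maximum at some $u^*>0$, and is concave beyond $u^*$. Replacing $\Gamma$ by $\Gamma(u^*)$ on $[-u^*,u^*]$ gives a concave majorant that exceeds $\Gamma$ by at most $\Gamma(u^*)$. Hence Lemma 3(1) applies with $\kappa=\Gamma(u^*)$.

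Since $b-a^2\ge a(1-a)/2$, the series (1) gives
$$\Gamma(u)\le\frac{a\delta u^2}2-\frac{a(1-a)u^4}{24}\le\frac{3a\delta^2}{2(1-a)}.$$
Lemma 3(3) now gives the bound in terms of $\ell$.

For the bound in terms of $k$, lower Bob's correlation to $\sqrt b$. The $\chi^2$-cost per sample is at most $a\delta^2/(1-a)$. If $n<(1-a)k/(3a\delta^2)$, then by (2) Bob's error remains at most $2^{-k/4}\le1/100$. But $\Gamma$ is now concave, so $\Delta\le0$. This contradicts Lemma 3(3). ∎

## IV. $\Pi_{\mathrm{crit}}$: A One-message SKA Protocol

We may assume that $\delta\le\delta_0$ for a small absolute constant $\delta_0$. Otherwise we replace $b$ by $a(1-\delta_0)$, which changes the bound in Theorem 1 by a constant factor. With $C_0$ a large absolute constant, set
$$A=\delta^{-1/2},\qquad N=\lceil C_0A^3\ln^3A\rceil,\qquad m=\Big\lfloor\Big(1-\frac1A\Big)\frac{eN}{2a}\Big\rfloor.\tag{3}$$
Define $\omega\in(0,\pi/4)$ by $\cos2\omega=e^{-2/N^2}$. For $v\in\{\pm1\}^N$ and $M\in\{\pm1\}^{N\times N}$, put
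$$s_v(M)=\sin(\omega\,v^{\mathsf T}Mv).$$

To preprocess a block $X^m$, Alice draws a uniform $v$. Independently for each $i\le m$, she draws a matrix $M_i$ with
$$\Pr(M_i=M\mid X_i,v)=2^{-N^2}\big(1+X_i\,s_v(M)\big).\tag{4}$$
She can do this by drawing a uniform $M'$, then a sign $S$ with mean $s_v(M')$, and setting $M_i=X_iSM'$. She keeps $U=(M_1,\dots,M_m)$ and discards $v$.

Since the $X_i$ are uniform, $U$ is a uniform string of $mN^2$ bits. With $\theta_i=\mathbb E[X_i|Y_i]$, its posterior probability is $2^{-mN^2}L_Y$, where
$$L_Y=\mathbb E_v\prod_{i=1}^m\big(1+\theta_i\,s_v(M_i)\big).\tag{5}$$
Define $L_Z$ in the same way. Thus $I(U;Y^m)=\mathbb E\ln L_Y$ and $I(U;Z^m)=\mathbb E\ln L_Z$. The following estimate is proved in the Appendix.

**Proposition 2.** *There are an absolute constant $c_0\in(0,1)$ and a number $\phi=\phi(a,b)$ with the following property. Put $\gamma=c_0/A$. If every sample has $\rho_Y=a$ and $\rho_Z=b$, then*
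$$I(U;Y^m)\ge\phi+2\gamma,\qquad I(U;Z^m)\le\phi-2\gamma,$$
*and both $\mathbb EL_Y$ and $\mathbb EL_Z$ are at most $N+1$.*

So one block of about $\delta^{-3/2}/a$ samples gives an advantage of order $\sqrt\delta$, with information densities of only logarithmic size. About $1/\delta$ blocks then suffice for the advantage to exceed the fluctuations.

With $C_1$ a large absolute constant, set
$$B=\lceil C_1(\ell A+kA^2\ln^2A)\rceil,\qquad r=BmN^2,\qquad t=\lceil r-B(\phi+\gamma)\log_2e+k+2\rceil.$$

> **Protocol 1: $\Pi_{\mathrm{crit}}$**
>
> **Input:** $n=Bm$ samples, and the parameters $a,b,\ell,k$.
>
> *Preprocessing Phase*
>
> 1. Alice applies (4) to each of the $B$ blocks, with a fresh $v$ each time. She obtains an $r$-bit string $U^B$.
>
> *Information Reconciliation Phase*
>
> 2. Alice draws 2-universal functions $f,f'$ with $t$ and $\ell$ output bits. She sends $F=(f,f',f(U^B))$.
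> 3. Bob lists the strings whose posterior probability given his samples is at least $2^{-r}e^{B(\phi+\gamma)}$.
> 4. If exactly one listed string $\hat U^B$ has the received hash value, Bob selects it. Otherwise he aborts.
>
> *Key Extraction Phase*
>
> 5. Alice outputs $K=f'(U^B)$, and Bob outputs $K_B=f'(\hat U^B)$.

**Theorem 1.** *Let $0\le b<a\le1$, and let $\ell,k\ge1$ be integers. Suppose that the samples are independent and each comes from an $(a,b)$-source. Then $\Pi_{\mathrm{crit}}$ is an $(\ell,k)$-protocol with*
$$n\le\frac Ca\left(\frac{\ell}{\delta^2}+\frac{k}{\delta^{5/2}}\right)\ln^5\frac2\delta.$$
*Alice's side of the protocol depends only on $a,b,\ell,k$.*

*Proof.* Before step 3, Bob erases each of his samples with probability $1-a/\rho_Y$. In the analysis, we also reveal each $X_i$ to Eve with probability $(b-\rho_Z)/(1-\rho_Z)$, which can only help her. We may therefore assume $\rho_Y=a$ and $\rho_Z=b$ for every sample.

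For $L\in\{L_Y,L_Z\}$, we have $\mathbb EL\le N+1$. We also have $\mathbb EL^{-1}\le1$, because $L$ is a likelihood ratio. Hence $\mathbb Ee^{|\ln L|}\le N+2$. By Jensen's inequality, Lemma 1 applies to $\ln L$ with $\kappa=\log_2(N+2)=O(\ln A)$.

For $C_1$ large, each of the events
$$\sum_{\text{blocks}}\ln L_Y<B(\phi+\gamma),\qquad \sum_{\text{blocks}}\ln L_Z>B(\phi-\gamma)\tag{6}$$
therefore has probability at most $2^{-k-2}$.

*Reliability.* Outside the first event in (6), $U^B$ is on Bob's list. The list has at most $2^re^{-B(\phi+\gamma)}\le2^{t-k-2}$ entries. So another entry collides with $U^B$ with probability at most $2^{-k-2}$. The total error is at most $2^{-k-1}$.

*Key secrecy.* Outside the second event in (6), we have $P(U^B|Z^n)\le2^{-r}e^{B(\phi-\gamma)}$. Lemma 2 bounds the leakage by
$$2^{-k-1}+\tfrac12\sqrt{2^{\ell+k+3}e^{-2B\gamma}}.$$
Since $B\gamma\ge C_1c_0(\ell+k)$, this is at most $2^{-k}$ for $C_1$ large.

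*Number of samples.* By (3),
$$n=Bm\le Ca^{-1}(\ell A+kA^2\ln^2A)\,A^3\ln^3A.$$
Substituting $A=\delta^{-1/2}$ gives the claim. ∎

**Remark 1.** Every finite source of positive one-way capacity can be converted, sample by sample, into an $(a,b)$-source for some $a>b$.

Let $W_Y,W_Z$ be the two channels. Positive capacity implies that $Q\mapsto H(QW_Y)-H(QW_Z)$ is not convex on the laws supported within $P_X$ (compare [24]). So at some interior $Q$ there is a small zero-sum direction $\nu$ with
$$\sum_y\frac{(\nu W_Y)(y)^2}{(QW_Y)(y)}>\sum_z\frac{(\nu W_Z)(z)^2}{(QW_Z)(z)}.$$
Write $P_X$ as a mixture of $Q+\nu$ and $Q-\nu$, each with weight $p/2$, and a remainder. Alice samples the component given $X$ and announces whether it is the remainder. Her new sample is the sign of the component, or a fresh coin for the remainder. Then $\rho_Y$ and $\rho_Z$ are $p$ times the two sums above.

We next apply the connection found in [4]. An *oblivious polarizer with $n$ calls* is a randomized map from a bit $w$ to a string $x^n\in\{\pm1\}^n$ and an auxiliary string. Given two distributions $D_+,D_-$, let $D'_w$ be the joint law of the auxiliary string and independent samples from $D_{x_1},\dots,D_{x_n}$.

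**Corollary 1** (Polarization). *Let $0<\alpha\le1$, $0\le\beta<\alpha^2$ and $\delta=1-\beta/\alpha^2$. There is an oblivious polarizer with $O(k\alpha^{-2}\delta^{-5/2}\ln^5(2/\delta))$ calls such that, for all $D_+,D_-$ on a finite set,*
$$\mathbf{SD}(D_+;D_-)\ge\alpha\ \Longrightarrow\ \mathbf{SD}(D_0';D_1')\ge1-2^{-k},$$
$$\mathbf{SD}(D_+;D_-)\le\beta\ \Longrightarrow\ \mathbf{SD}(D_0';D_1')\le2^{-k}.$$

*Proof.* Draw a uniform $X^n$ and run Alice's side of the $(1,k+1)$-protocol. Output $X^n$ and the auxiliary string $(F,K\oplus w)$.

Let $\theta$ be the conditional mean of $X$ given a sample from $D_X$. Then $\mathbf{SD}(D_+;D_-)=\mathbb E|\theta|$. In the first case $\mathbb E\theta^2\ge\alpha^2$, so by reliability $w$ can be guessed with error at most $2^{-k-1}$. In the second case $\mathbb E\theta^2\le\beta$, so by secrecy both $D'_w$ are within $2^{-k-1}$ of the same distribution. ∎

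## V. Comparison with related protocols

The following class captures the standard method.

**Definition 3.** An $(\ell,k)$-protocol uses *memoryless reconciliation* if Alice can compute a discrete variable $T$ from $X^n$ and her coins such that:

1. $T$ determines $F$ and $K$;
2. $X_1,\dots,X_n$ are independent given $T$;
3. Bob can recover $T$ from $(F,Y^n)$ with error at most $2^{-k}$.

Suppose Alice preprocesses her samples independently, possibly through different channels, and Bob recovers the result. We can then take $T$ to be the preprocessed string together with the public seeds. This covers the hashing protocol of [1] and the linear-code protocol of [4]. It still applies if the code or the extractor is replaced by any other, such as a polar code.

**Theorem 2.** *Let $0<a<1$, $0<\delta\le(1-a)/2$ and $k\ge30\log_2(10/(a\delta))$. Every $(\ell,k)$-protocol for $\mathsf S_{a,b}$ with $\ell\ge1$ that uses memoryless reconciliation satisfies*
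$$n\ge\frac{(1-a)^2k}{3a\delta^3}.$$

*Proof.* Put $u_i=\mathbb E[X_i|T]$. Given $T$, the $Y_i$ are independent signs with means $\sqrt a\,u_i$. We will remove Bob's advantage by moving these means by only $O(\delta^{3/2})$.

*A modified channel.* Define $\psi$ on $[-1,1]$ by $\psi(0)=0$ and
$$\psi'(x)=\min\left\{\sqrt a,\ \frac{b(1-ax^2)}{\sqrt a\,(1-x^2)}\right\}.$$
We have $\sqrt a(1-\delta)\le\psi'\le\sqrt a$, and $\psi'(x)=\sqrt a$ whenever $x^2\ge\delta/(1-b)$. Therefore
$$\frac{(\psi(u)-\sqrt a\,u)^2}{1-au^2}\le\frac{a\delta^3}{(1-a)^2}\qquad\text{for all }u.\tag{7}$$
Since $\psi$ is $\sqrt a$-Lipschitz and vanishes at $0$, equation (1) gives
$$d(\psi(u)\|\psi(w))=\int_w^u\frac{(\psi(u)-\psi(x))\psi'(x)}{1-\psi(x)^2}\,dx\le\int_w^u\frac{\sqrt a\,(u-x)\psi'(x)}{1-ax^2}\,dx\le b\,d(u\|w).$$

Let $\tilde Y$ be a sign with mean $\psi(u)$. Let $Z$ be a sign with mean $u$, erased with probability $1-b$. For every law of $u$,
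$$I(u;\tilde Y)\le\mathbb E\,d(\psi(u)\|\psi(\mathbb Eu))\le b\,\mathbb E\,d(u\|\mathbb Eu)=I(u;Z).$$
Generate $\tilde Y^n$ from $u^n$ through this channel, independently of $Z^n$ given $T$. Both $\tilde Y^n$ and $Z^n$ depend on $T$ only through $u^n$, and both channels are memoryless. Lemma 3(2) gives
$$I(T;\tilde Y^n|F)\le I(T;Z^n|F).\tag{8}$$

*The contradiction.* Suppose that $n$ is smaller than claimed. By (2) and (7), Bob's decoder recovers $T$ from $(F,\tilde Y^n)$ with error $\epsilon'\le2^{-k/4}$. Since $T$ determines $K$, Lemma 3(3) and (8) give
$$\begin{aligned}\tfrac12&\le I(K;\tilde Y^n|F)-I(K;Z^n|F)\\&\le I(T;Z^n|K,F)-I(T;\tilde Y^n|K,F)\\&\le I(T;Z^n|\tilde Y^n,K,F)\\&\le h_2(\epsilon')+\epsilon'n\ln3.\end{aligned}$$
The last step conditions on whether decoding fails, and uses the fact that $Z^n$ takes at most $3^n$ values.

The assumption on $k$ gives $k\ge99$ and $2^{k/8}\ge(a\delta)^{-3}$. Hence $\epsilon'n\ln3\le k2^{-k/8}<0.02$ and $h_2(\epsilon')<0.01$, a contradiction. ∎

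**Remark 2.** For fixed $a$, Proposition 1 and Theorem 2 give the exact order for this class. Pass each $X_i$ through a binary symmetric channel with correlation $\sqrt\delta/2$, following the noise-addition idea of [4]. By (1), Bob's advantage is at least $a\delta^2/16$ per sample. Both information densities are $O(\sqrt\delta)$ and have variance $O(a\delta)$. Bernstein's inequality for bounded variables bounds the events corresponding to (6) by $e^{-cna\delta^3}$. The hashing argument of Theorem 1 then works with $n=O(a^{-1}(\ell\delta^{-2}+k\delta^{-3}))$.

| Protocols | Preprocessing | Number of samples |
|---|---|---|
| Guarantee of [1, Thm. 2] | per sample | $O(\ell\delta^{-2}+k\delta^{-4})$ |
| Best memoryless reconciliation | per sample | $\Theta(\ell\delta^{-2}+k\delta^{-3})$ |
| $\Pi_{\mathrm{crit}}$ | per block | $O\big((\ell\delta^{-2}+k\delta^{-5/2})\ln^5(1/\delta)\big)$ |
| Any OM-SKA | arbitrary | $\Omega(\ell\delta^{-2}+k\delta^{-2})$ |

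*Table I. Sample cost on $\mathsf S_{a,b}$, for fixed $a$ and under the assumptions of Theorem 2.*

For $\ell\le k/\sqrt\delta$, $\Pi_{\mathrm{crit}}$ saves a factor $\Omega(\delta^{-1/2}/\ln^5(1/\delta))$ over all memoryless reconciliation protocols. The bounds are uniform in $k$, so the same factor separates the achievable exponents $k/n$ as $n\to\infty$. For $\ell\ge k/\sqrt\delta$, $\Pi_{\mathrm{crit}}$ is within a factor $O(\ln^5(1/\delta))$ of the best one-message protocol.

## VI. Conclusion

Per-sample preprocessing followed by reconciliation achieves the one-way capacity, but it can be far from optimal in sample cost. Near the threshold of the source $\mathsf S_{a,b}$, block preprocessing lowers the cost of a short key from order $k\delta^{-3}$ to $k\delta^{-5/2}$, up to logarithms. The optimal power of $1/\delta$ lies between $2$ and $5/2$, and determining it is open. So is attaining Theorem 1 with a polynomial-time decoder.

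## Appendix: Information in one block

We prove Proposition 2 by comparing both observers with the same Gaussian model. The constant $C_0$ is chosen first. We then take $\delta_0$ small enough that $A$ is large and $\ln N\le4\ln A$.

An *experiment* consists of a uniform hidden $v\in\{\pm1\}^N$ and finitely many observations that are independent given $v$. There are two kinds of observation, each with a reference law and a *strength*.

- A *source observation* is a pair $(M,y)$ with density $1+\theta(y)s_v(M)$. Here $\theta(y)=\mathbb E[X|Y=y]$ for some channel with uniform sign input. The reference law is that of an independent uniform $M$ and $y\sim P_Y$. The strength is $\rho_Y/e$.
- A *Gaussian observation* of strength $g$ is $\sqrt g\,vv^{\mathsf T}/N+G$, where $G$ has independent standard normal entries. The reference law is that of $G$.

Let $Q$ be the product of the reference laws, and let $L_v$ be the density of all the observations given $v$. Put
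$$L=\mathbb E_vL_v,\qquad \mathcal D=\mathbb E\ln L.$$
Unmarked expectations are under the true law, which has density $L$ with respect to $Q$. By (5), $I(U;Y^m)$ and $I(U;Z^m)$ are the values of $\mathcal D$ for two experiments with $m$ source observations each.

We write $\langle\cdot\rangle$ for the average over independent samples from the posterior law of the hidden vector. For two such samples, $R=v\cdot v'/N$ is their *overlap*.

### A. The overlap below the threshold

**Lemma 4.** *Let $N\ge3$ and $A\ge1$ be arbitrary. If the total strength is at most $(1-1/A)N/2$, then*
$$\mathbb EL\le N+1,\qquad \mathbb E\langle|R|^j\rangle\le C\Big(\frac{A\ln N}N\Big)^{j/2}\quad(j=3,4).$$

*Proof.* Fix $v,v'$ with overlap $R$. The matrices $vv^{\mathsf T}$ and $v'v'^{\mathsf T}$ differ in $N^2(1-R^2)/2$ entries. For uniform $M$, the product formula for sines gives
$$\mathbb E_M[s_vs_{v'}]=\tfrac12\Big[(\cos2\omega)^{N^2(1-R^2)/2}-(\cos2\omega)^{N^2(1+R^2)/2}\Big]=e^{-1}\sinh(R^2).\tag{9}$$
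Also $\mathbb E_Ms_v=0$. So a source observation of strength $g$ contributes the factor $1+g\sinh(R^2)$ to $\mathbb E_Q[L_vL_{v'}]$. A Gaussian observation contributes $e^{gR^2}$.

For $|x|\le1$, the series (1) gives
$$x^2\le\sinh(x^2)\le x^2+0.18x^6\le x^2+\frac{x^4}6+\frac{x^6}{15}\le2J(x).$$
Hence $\mathbb E_Q[L_vL_{v'}]\le e^{(1-1/A)NJ(R)}$. For independent uniform $v,v'$, the Chernoff bound gives $\Pr(R=x)\le e^{-NJ(x)}$. Therefore
$$\mathbb E_{v,v'}\mathbb E_Q\big[L_vL_{v'}\mathbf 1\{R=x\}\big]\le e^{-Nx^2/(2A)}.\tag{10}$$
Summing over the $N+1$ possible values of $R$ gives $\mathbb EL=\mathbb E_QL^2\le N+1$.

Now put $x_0^2=16A\ln N/N$. Under the true law, $\Pr(L\le N^{-3})\le N^{-3}$. On the complementary event we use Bayes' formula and (10), which gives
$$\begin{aligned}\mathbb E\langle\mathbf 1\{|R|>x_0\}\rangle&\le N^{-3}+N^3\,\mathbb E_{v,v'}\mathbb E_Q\big[L_vL_{v'}\mathbf 1\{|R|>x_0\}\big]\\&\le N^{-3}+(N+1)N^{-5}\le2N^{-3}.\end{aligned}$$
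Thus $\mathbb E\langle|R|^j\rangle\le x_0^j+2N^{-3}$. ∎

### B. Adding one observation

**Lemma 5.** *Adding an observation of either kind, of strength $g\le1$, increases $\mathcal D$ by*
$$\tfrac g2\,\mathbb E\langle R^2\rangle+O\big(g\,\mathbb E\langle R^4\rangle\big).$$
*The brackets refer to the original experiment, and the implied constant is absolute. For a Gaussian observation of any strength, the increase is at least $\frac g2\mathbb E\langle R^2\rangle$.*

*Proof.* Fix the original observations. By the chain rule, it suffices to estimate the relative entropy of the new observation with respect to its reference law, and then average.

*Source observation.* Its density is $1+\theta u$, where $u=u(M)=\langle s_v(M)\rangle$. Since $u(-M)=-u(M)$, the relative entropy is
$$\mathbb E_{\theta,M}J(\theta u)=\tfrac12\rho_Y\,\mathbb E_Mu^2+O(\rho_Y\,\mathbb E_Mu^4).$$
By (9), $\mathbb E_Mu^2=e^{-1}\langle R^2\rangle+O(\langle R^4\rangle)$. It remains to show that $\mathbb E_Mu^4\le C\langle R^4\rangle$.

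Let $\partial_{ij}u$ be half the difference between the values of $u$ at $M_{ij}=1$ and $M_{ij}=-1$. The addition formulas give
$$\partial_{ij}u=\sin\omega\cos\omega\,\big\langle v_iv_j\cos(\omega v^{\mathsf T}Mv)\big\rangle+M_{ij}\,u\sin^2\omega.$$
We have $\sin^2\omega\le N^{-2}$ and $\sum_{i,j}v_iv_jv_i'v_j'=N^2R^2$. We also have $\langle R^2\rangle=N^{-2}\sum_{i,j}\langle v_iv_j\rangle^2\ge1/N$. So, for every $M$,
$$\sum_{i,j}(\partial_{ij}u)^2\le2\langle R^2\rangle+2N^{-2}\le4\langle R^2\rangle.$$

Next, $\partial_{ij}(u^2)=2\bar u_{ij}\,\partial_{ij}u$, where $\bar u_{ij}$ is the average of $u$ over $M_{ij}$. The factor $\partial_{ij}u$ does not depend on $M_{ij}$. The Poincaré inequality on the cube, followed by Jensen's inequality, gives
$$\mathrm{Var}_M(u^2)\le4\,\mathbb E_M\Big[u^2\sum_{i,j}(\partial_{ij}u)^2\Big]\le16\langle R^2\rangle\,\mathbb E_Mu^2.$$
Hence $\mathbb E_Mu^4\le C\langle R^2\rangle^2\le C\langle R^4\rangle$.

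*Gaussian observation.* Put $x=vv^{\mathsf T}/N$ and $\bar x=\langle x\rangle$. In the Frobenius inner product, $\|x\|=1$ and $x\cdot x'=R^2$. The new observation has law $\pi=\langle\mathcal N(\sqrt g\,x,I)\rangle$, and
$$D\big(\pi\,\|\,\mathcal N(0,I)\big)=\tfrac g2\|\bar x\|^2+D\big(\pi\,\|\,\mathcal N(\sqrt g\,\bar x,I)\big).$$
The first term equals $\frac g2\langle R^2\rangle$, and the second is nonnegative.

The second term is also at most the corresponding $\chi^2$-divergence. That divergence equals $\langle e^{g\tau}\rangle-1$, where $\tau=(x-\bar x)\cdot(x'-\bar x)$. The function $\tau$ is $R^2$ centered in each of its two arguments. So $\langle\tau\rangle=0$, $\langle\tau^2\rangle\le\langle R^4\rangle$ and $|\tau|\le4$. For $g\le1$, the second term is therefore at most $Cg^2\langle R^4\rangle$. ∎

Let $\Phi(\lambda)$ be the value of $\mathcal D$ for a purely Gaussian experiment of total strength $\lambda N/2$. It depends only on the total strength, because a weighted sum of the observations is a sufficient statistic.

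Now take any experiment of total strength $\lambda N/2$ with $\lambda\le1-1/A$. Replace its source observations, one at a time, by Gaussian observations of the same strength. At each step, apply Lemma 5 twice to the experiment with that observation removed. The leading terms cancel, and Lemma 4 bounds the remainders. Summing over the steps gives
$$|\mathcal D-\Phi(\lambda)|\le\frac{CA^2\ln^2N}{N}.\tag{11}$$

### C. Sensitivity near the threshold

**Lemma 6.** *Let $N$ be as in (3), and let $1-3/A\le\lambda\le1-1/A$. The Gaussian experiment of total strength $\lambda N/2$ satisfies $N\,\mathbb E\langle R^2\rangle\ge cA$.*

*Proof.* The posterior depends only on the symmetrized off-diagonal entries
$$S_{ij}=\sqrt{\lambda/N}\,v_iv_j+G'_{ij}\qquad(i<j),$$
where the $G'_{ij}$ are independent standard normal variables. Let $\langle\cdot\rangle_p$ be the posterior average given the entries with $i,j\le p$. This is the Gaussian experiment on $p$ coordinates with parameter $\lambda p/N$. Normalize its overlap by $p$, and put
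$$\mu_j=\langle v_1v_j\rangle_p,\qquad \chi_p=\sum_{j\le p}\mathbb E\mu_j^2=p\,\mathbb E\langle R^2\rangle_p.$$

We estimate $v_1v_{p+1}$ by
$$\Xi=\sqrt{\lambda/N}\sum_{j\le p}S_{j,p+1}\,\mu_j.$$
The noise in column $p+1$ is independent of $v$ and of the $\mu_j$. Therefore
$$\mathbb E[\Xi\,v_1v_{p+1}]=\frac\lambda N\chi_p,\qquad \mathbb E\,\Xi^2=\frac\lambda N\chi_p+\frac{\lambda^2}{N^2}\,\mathbb E\Big(\sum_{j\le p}v_j\mu_j\Big)^2.$$

Let $v',v''$ be two posterior samples. By symmetry among the coordinates,
$$\begin{aligned}\mathbb E\Big(\sum_{j\le p}v_j\mu_j\Big)^2&=p^2\,\mathbb E\big\langle v_1'v_1''\,R(v,v')R(v,v'')\big\rangle_p\\&=p^2\,\mathbb E\big\langle R(v',v'')R(v,v')R(v,v'')\big\rangle_p\le p^2\,\mathbb E\langle|R|^3\rangle_p.\end{aligned}$$
The last step is Hölder's inequality. It uses the fact that the true $v$ is itself a posterior sample.

The conditional mean minimizes squared error, so
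$$\mathbb E\langle v_1v_{p+1}\rangle_{p+1}^2\ge2\,\mathbb E[\Xi\,v_1v_{p+1}]-\mathbb E\,\Xi^2.$$
Since $\chi_{p+1}=1+p\,\mathbb E\langle v_1v_{p+1}\rangle_{p+1}^2$, we obtain
$$\chi_{p+1}\ge1+\frac{\lambda p}N\chi_p-p\,\mathbb E\langle|R|^3\rangle_p.$$

Let $N-A\le p<N$. By Lemma 4, the last term is at most $C(A\ln N)^{3/2}/\sqrt N$. This is at most $1/2$ if $C_0$ is large. Also $\lambda p/N\ge1-4/A$. Thus $\chi_{p+1}\ge\frac12+(1-4/A)\chi_p$. Iterating $\lfloor A\rfloor$ times gives
$$\chi_N\ge\frac12\sum_{i=0}^{\lfloor A\rfloor-1}(1-4/A)^i\ge cA.\qquad∎$$

### D. Proof of Proposition 2

Bob's and Eve's experiments have total strengths $\lambda_aN/2$ and $\lambda_bN/2$, where
$$\lambda_a=\frac{2ma}{eN},\qquad\lambda_b=(1-\delta)\lambda_a.$$
By (3), $1-3/A\le\lambda_b<\lambda_a\le1-1/A$. Lemma 4 therefore gives the bounds on $\mathbb EL_Y$ and $\mathbb EL_Z$.

Start from the Gaussian experiment with parameter $\lambda_b$, and add a Gaussian observation of strength $(\lambda_a-\lambda_b)N/2$. Lemmas 5 and 6 give
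$$\Phi(\lambda_a)-\Phi(\lambda_b)\ge\frac{\delta\lambda_a}4\,cA\ge\frac{c_1}A$$
for an absolute constant $c_1\in(0,1)$.

By (3), the right side of (11) is $O(1/(A\ln A))$. It is at most $c_1/(4A)$ when $\delta_0$ is small. Hence
$$I(U;Y^m)\ge\Phi(\lambda_a)-\frac{c_1}{4A},\qquad I(U;Z^m)\le\Phi(\lambda_b)+\frac{c_1}{4A}.$$
The proposition follows with $\phi=\frac12\big(\Phi(\lambda_a)+\Phi(\lambda_b)\big)$ and $c_0=c_1/8$. ∎
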